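\documentclass[11pt,oneside]{amsart}

\usepackage{hyperref}
\usepackage[scale=0.7]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[A Counting Proof for Chance-Constrained $S$-Convex Optimization]
{Sampling in Chance-Constrained $S$-Convex Optimization:
{\small A Counting Proof of the Generalized Calafiore-Campi Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scenario approach replaces a chance constraint by $N$ randomly drawn
constraints. For convex constraints and variables restricted to a set
$S\subseteq\R^d$, De Loera, La Haye, Oliveros and Rold\'an-Pensado stated a
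sample size, in terms of the Helly number $h(S)$, beyond which the sampled
optimum is unlikely to have probability of violation above $\epsilon$.

We prove their theorem by one double count. If the sampled optimum is bad,
then at least $2^{N-h(S)+1}$ subsets of the sample have that same optimum,
while the expected number of subsets with a bad optimum that satisfies the
whole sample is at most $(2-\epsilon)^N$. So the probability of failure is at
most $2^{h(S)-1}(1-\epsilon/2)^N$. The proof needs no estimate of binomial
coefficients and no treatment of degenerate samples. It gives the constants
exactly as stated, which the original union bound does not, and it shows at
no extra cost that the factor $\ln(1/\epsilon)$ can be dropped.
\end{abstract}

\maketitle

\section{Introduction}

In a chance-constrained problem the constraints depend on a random parameter,
and a solution is acceptable if it violates them only with small probability.
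The acceptable solutions rarely form a convex set, and even recognizing one
may be hard. The scenario method of Calafiore and Campi \cite{CC05,CC06}
avoids both difficulties by drawing finitely many values of the parameter and
imposing only the corresponding constraints. The question is how many values
to draw. De Loera, La Haye, Oliveros and Rold\'an-Pensado \cite{DLOR} gave an
answer for integer, mixed-integer and more general variables. Our
contribution is a simpler proof of their main theorem.

\subsection*{Sampling for mixed-integer and general variables}
Let $\Omega$ be a probability space, and let $f\colon\R^d\times\Omega\to\R$
be convex in its first argument and measurable in its second. The
\emph{probability of violation} of a point $\x$ is
$V(\x)=\Pr[f(\x,w)>0]$. Fix a cost vector $c$, a convex set $K\subseteq\R^d$
and a set $S\subseteq\R^d$ of permitted values. Given a tolerance $\epsilon$
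and i.i.d.\ samples $w^1,\dots,w^N$ from $\Omega$, the chance-constrained
problem and the sampled problem are
\begin{align*}
CCP(\epsilon)=\min\quad & c^T\x
  & SCP(N)=\min\quad & c^T\x\\
\text{subject to}\quad & V(\x)<\epsilon,
  & \text{subject to}\quad & f(\x,w^i)\le 0,\quad i=1,\dots,N,\\
& \x\in K\cap S,
  && \x\in K\cap S.
\end{align*}
We write $\x_N$ for the optimal solution of $SCP(N)$ when it exists. Ties are
broken lexicographically, or by any of the rules described in
Section~\ref{sec:proof}. The most familiar case of the result concerns
mixed-integer variables.

\begin{coro}[{\cite[Corollary 1.1]{DLOR}}]\label{cor:mip}
Let $S=\Z^{d-k}\times\R^k$, $s=2^{d-k}(k+1)-1$, $0<\epsilon\le1$ and
$0<\delta<1$. If
$N\ge\frac{2s}{\epsilon}\ln(1/\epsilon)+\frac2\epsilon\ln(1/\delta)+2s$,
then the probability that $\x_N$ exists and $V(\x_N)>\epsilon$ is less
than~$\delta$.
\end{coro}

The general statement depends on $S$ through a single invariant.

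\begin{definition}
The \emph{Helly number} $h(S)$ is the least positive integer $h$ with the
following property: whenever finitely many convex subsets of $\R^d$ have no
common point in $S$, some $h$ or fewer of them have no common point in $S$.
We put $h(S)=\infty$ if no integer has this property.
\end{definition}

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^d$ have finite Helly number, and let $0<\epsilon\le1$ and
$0<\delta<1$. For every $N\ge1$,
\begin{equation}\label{eq:tail}
\Pr[\,\x_N\text{ exists and }V(\x_N)\ge\epsilon\,]
\le 2^{h(S)-1}\left(1-\frac\epsilon2\right)^N.
\end{equation}
In particular, this probability is less than $\delta$ whenever
\begin{equation}\label{eq:size}
N\ge\frac{2(h(S)-1)}{\epsilon}\ln(1/\epsilon)
+\frac2\epsilon\ln(1/\delta)+2(h(S)-1).
\end{equation}
\end{theorem}

The second assertion is \cite[Theorem 1.3]{DLOR}, slightly strengthened: the
event includes the case $V(\x_N)=\epsilon$, and $CCP(\epsilon)$ is not
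assumed to have an optimum. Corollary~\ref{cor:mip} follows from it, because
$h(\Z^{d-k}\times\R^k)=2^{d-k}(k+1)$ by the work of Hoffman \cite{Hof} and of
Averkov and Weismantel \cite{AW}.

\subsection*{Counting all subsamples}
The sampled optimum is determined by at most $h(S)-1$ \emph{witness
constraints}. The proof in \cite{DLOR} takes a union bound over their
possible positions, and most of its length goes into controlling the
resulting binomial coefficient. We sum over \emph{all} subsets of the sample
instead. This larger sum is evaluated exactly by the binomial theorem, and it
counts each failure many times, once for every superset of the witnesses.
Dividing by that multiplicity gives \eqref{eq:tail}. The sources of these
ideas, and the other known proofs, are discussed after the proof.

\section{A Counting Proof for Chance-Constrained Convex
\texorpdfstring{$S$}{S}-optimization}\label{sec:proof}

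We first fix the conventions. In \cite{DLOR} the optimum $\x_N$ is taken to
be uniquely selected, and the rule suggested in Section~3 of that paper is
the lexicographic one. Accordingly, write $\y\prec\x$ if the first nonzero
entry of $(c^T(\y-\x),\,y_1-x_1,\dots,y_d-x_d)$ is negative. We use only that
\begin{equation}\label{eq:order}
\prec\text{ is a total order, and }\{\y:\y\prec\x\}
\text{ is convex for every }\x.
\end{equation}
Any other order that refines the cost and satisfies \eqref{eq:order} will do.
When the optimum is unique, every such order selects it.

\begin{definition}
Put $K_i=\{\x:f(\x,w^i)\le0\}$, which is a convex set. For
$I\subseteq[N]=\{1,\dots,N\}$, let $\x_I$ be the $\prec$-least point of
$S\cap K\cap\bigcap_{i\in I}K_i$, if there is one. Thus $\x_N=\x_{[N]}$.
\end{definition}

As in \cite{DLOR}, $\x_N$ is understood to be a random
variable.\footnote{No further measurability assumption is needed. The
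function $f$ is continuous in $\x$, hence jointly measurable, so $V$ is a
Borel function. For $I\ne\emptyset$, we obtain $\x_I$ by evaluating $\x_N$
after overwriting the samples outside $I$ with copies of one inside $I$.
Finally, $\x_\emptyset$ is not random.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s=h(S)-1$. For $I\subseteq[N]$, consider the event
\[
E_I=\{\,\x_I\text{ exists},\quad V(\x_I)\ge\epsilon,\quad
\x_I\in K_j\text{ for all }j\in[N]\setminus I\,\}.
\]
We have to bound $\Pr[E_{[N]}]$. The samples indexed by $I$ decide the first
two conditions of $E_I$. Given these samples, if both conditions hold, the
third has probability $(1-V(\x_I))^{N-|I|}$ by independence. Hence, with
$0^0=1$,
\begin{equation}\label{eq:one}
\Pr[E_I]\le(1-\epsilon)^{N-|I|}.
\end{equation}

Suppose that $E_{[N]}$ occurs. The convex sets $K_1,\dots,K_N$ and
$L=\{\y\in K:\y\prec\x_N\}$ have no common point in $S$, so some $s+1$ or
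fewer of them have none. One of these must be $L$, since every $K_i$ contains
$\x_N$. Let $B\subseteq[N]$ index the others, so that $|B|\le s$. If
$B\subseteq I\subseteq[N]$, then $S\cap K\cap\bigcap_{i\in I}K_i$ contains
$\x_N$ and misses $L$. Thus $\x_I$ exists and equals $\x_N$, and $E_I$
occurs.

So whenever $E_{[N]}$ occurs, at least $2^{N-s}$ of the events $E_I$ occur.
Taking expectations,
\[
2^{N-s}\Pr[E_{[N]}]\le\sum_{I\subseteq[N]}\Pr[E_I]
\le\sum_{I\subseteq[N]}(1-\epsilon)^{N-|I|}=(2-\epsilon)^N,
\]
which is \eqref{eq:tail}. Finally, since $\ln(1/\epsilon)+\epsilon\ge1$,
condition \eqref{eq:size} gives $\epsilon N/2\ge s+\ln(1/\delta)$. Therefore
$2^s(1-\epsilon/2)^N<e^{s-\epsilon N/2}\le\delta$.
\end{proof}

We close the section by relating this argument to earlier work, still writing
$s=h(S)-1$. The use of a Helly number to find $B$ is from \cite{CC05,DLOR}.
Inequality \eqref{eq:one} is the basic estimate of sample compression, due to
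Littlestone and Warmuth (see \cite{FW}). Summing over all $I$ amounts to
keeping each sample with probability $1/2$ and asking whether the witnesses
survive. This is the random sampling idea of Clarkson and Shor \cite{CS}, and
it is close to the exponential decay lemma of Chazelle and Friedman
\cite{CF}. What we add is the observation that these ingredients prove the
whole theorem in one count. We have not found this proof in the literature,
where we know of three other approaches.

The first is the union bound $\binom Ns(1-\epsilon)^{N-s}$ of
\cite{CC06,DLOR}, followed by a technical lemma that solves for $N$. Besides
being longer, it falls short of \eqref{eq:size}. With the choice $r=1/2$ made
there, \cite[Lemma 2.2]{DLOR} produces $\ln(2/\epsilon)$ in place of
$\ln(1/\epsilon)$, and a better lemma would not help. For example, take
$S=\Z^8$, $s=255$, $\epsilon=1/4$ and $\delta=1/2$. Then $N=3344$ satisfies
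\eqref{eq:size}, but the standard inequality
$\binom Ns\ge(\frac Ns)^s(\frac N{N-s})^{N-s}/(N+1)$ gives
\[
\ln\left(\binom Ns(1-\epsilon)^{N-s}\right)>656.2+245.0-8.2-888.7>0.
\]
So the union bound exceeds $1$.

The second, which is the closest to ours and the simplest earlier argument we
know, is that of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ} for
stable compression schemes (see also \cite{HK}). They too use supersets of
the witnesses. They cut the sample into $2s$ nearly equal blocks, take a
union bound over the unions of $s$ blocks, and then estimate $\binom{2s}s$
and the rounding error in the block sizes. The outcome is \eqref{eq:size}
with $\ln4$ in place of $\ln(1/\epsilon)$, which covers the stated sample
size when $\epsilon\le1/4$. Counting with multiplicity removes the blocks,
the binomial coefficient and the rounding, and it covers every $\epsilon$.

The third is to prove a finer tail bound first and estimate it afterwards.
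Campi and Garatti \cite{CG} found the exact binomial tail for $S=\R^d$.
Calafiore \cite[Theorem 1]{Cal} recently proved the sharp bound
$\sum_{j\le s}\binom Nj\epsilon^j(1-\epsilon)^{N-j}$ for LP-type decision
rules, through a finite-population theorem and a passage to the limit. The
right side of \eqref{eq:tail} is a Chernoff estimate of this sum, so we claim
no numerical improvement on the state of the art. Berger \cite{Ber}, and
Paccagnan and Tirlea \cite{PT}, give elementary proofs of related compression
bounds by comparing samples of different sizes. Both work with a uniquely
determined set of witnesses and use a separate reduction for the general
case. In our proof $B$ only has to exist. It need not be unique or minimal,
nor chosen consistently from one sample to another.

\section{Concluding Remarks}

By \eqref{eq:tail}, it already suffices to take
$N\ge\frac2\epsilon(s\ln2+\ln(1/\delta))$. One can also give each $I$ the
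weight $p^{|I|}(1-p)^{N-|I|}$, where $0<p<1$. The supersets of $B$ then have
total weight $p^{|B|}\ge p^s$, and the same count yields
\[
\Pr[\,\x_N\text{ exists and }V(\x_N)\ge\epsilon\,]
\le p^{-s}\bigl(1-(1-p)\epsilon\bigr)^N.
\]
For $p=1/e$ this is less than $\delta$ once
$N\ge\frac{e}{(e-1)\epsilon}(s+\ln(1/\delta))$. For $S=\R^d$, Alamo, Tempo,
Luque and Ramirez \cite{ATLR} derived this sample size from the exact
binomial tail, with $d-1$ in place of $s=d$.

Condition \eqref{eq:order} also allows ties to be broken first by convex
functions $t_1,\dots,t_m$, such as the Euclidean norm. To see this, order the
points lexicographically by $F(\x)=(c^T\x,t_1(\x),\dots,t_m(\x),\x)$. If
$\y,\y'\prec\x$ and $0\le\lambda\le1$, then $F(\lambda\y+(1-\lambda)\y')$ is
entrywise at most $\lambda F(\y)+(1-\lambda)F(\y')$, which is
lexicographically smaller than $F(\x)$.

Finally, we have made two conventions of \cite{DLOR} explicit: the optimum is
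selected by a rule of this kind, and its existence is part of the event whose
probability is bounded. The following examples show that the theorem would be
false with an arbitrary selection, or with conditioning on existence.

\begin{example}
Let $S=K=\R^2$, $c=0$ and $\mathbf q_j=(\cos\frac1j,\sin\frac1j)$ for
$j\ge1$. Let $w$ be a random set that contains each positive integer
independently with probability $1/2$, and let $f(\x,w)$ be the distance from
$\x$ to the convex hull of $\{\mathbf 0\}\cup\{\mathbf q_j:j\in w\}$. Then
$V(\mathbf 0)=0$ and $V(\mathbf q_j)=1/2$. Almost surely some $j$ lies in all
of $w^1,\dots,w^N$. The rule that returns $\mathbf q_j$ for the least such
$j$ selects an optimal solution whose probability of violation is $1/2$,
however large $N$ is.
\end{example}

\begin{example}
Let $S=\{0,1\}$, $K=\R$, $c=1$, $\epsilon=1/2$ and $0<\eta<1/2$. Take $w$
uniform in $[0,1]$ and $f(x,w)=\frac12+\eta(1-2x)-w$, so that
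$V(0)=\frac12+\eta$ and $V(1)=\frac12-\eta$. The sampled optimum exists with
probability $(\frac12+\eta)^N$, and it equals $0$ with probability
$(\frac12-\eta)^N$. For each fixed $N$, the conditional probability of
$V(\x_N)>\epsilon$, given that $\x_N$ exists, therefore tends to $1$ as
$\eta\to0$.
\end{example}

\end{document}
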